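# Local Identification from the Limit Law of Self-Normalized Partial Sums for Two-Tailed Regularly Varying Time Series with Same-Sign Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider weakly dependent stationary sequences, regularly varying with index $\alpha\in(0,2)$, whose uncentered sums $S_n$ and sums of squares $V_n^2$ have the usual joint stable limit. We ask what the limit law of $S_n/V_n$ reveals about the sequence. Suppose that both tails are present and that the large values within each cluster share their sign, as is assumed for $M_1$ convergence. We prove that, among sequences with same-sign clusters, the limiting distribution function on an arbitrarily small neighbourhood of zero determines $\alpha$ and the law of the cluster ratio (a cluster's sum divided by its Euclidean norm). It therefore determines the entire limit law and the limit process. Neither assumption can be dropped. With same-sign clusters, only a right tail and $\alpha>1$, the limit is a multiple of a normal distribution function on $(-\infty,1)$. Without the sign condition, every limit law with a square-integrable cluster ratio also occurs at each smaller tail index.

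## 1 Introduction

Self-normalization removes the unknown norming constants from limit theorems for heavy-tailed data. For i.i.d. observations with tail index $\alpha<2$, Logan et al. (1973) computed the limit laws of $S_n/V_n$. Giné et al. (1997) and Chistyakov and Götze (2004) settled when convergence takes place. For time series, the limit also depends on the clusters of extremes (see Davis and Hsing (1995)). Building on Basrak et al. (2012), Katsouris (2024) and Krizmanić (2024) study the convergence of the self-normalized partial sum process to $L_1(\cdot)/\sqrt{L_2(1)}$ in the $M_1$ topology. They assume that no cluster contains values of opposite signs.

In this paper we study the inverse question: *does the law of the single random variable $L_1(1)/\sqrt{L_2(1)}$ determine the tail index and the limit process, and how much of that law is needed?* The answer depends on the sign condition, although that condition was introduced for topological reasons.

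The closest work is that of Matsui et al. (2023, 2026). They express the limit through the cluster process, study its moments, and discuss for a given $\alpha$ when it is a rescaled i.i.d. limit. Inverse problems have been studied for means of normalized stable and Pitman–Yor random measures (see Gaffi et al. (2025) and Dolera and Favaro (2026)). There the index is given and the whole distribution is prescribed. In our problem the index and the cluster law are both unknown, and the distribution function is given only near one point.

### 1.1 Preliminary Theory

Write $S_n=\sum_{i\le n}X_i$ and $V_n^2=\sum_{i\le n}X_i^2$. When $\alpha<1$, the limit of $S_n/V_n$ is
$$R=\frac{\sum_i x_iW_i}{(\sum_i x_i^2)^{1/2}},\tag{1.1}$$
where the $x_i$ are Poisson points with intensity $\alpha x^{-\alpha-1}dx$ and the $W_i$ are independent copies of the cluster ratio $W$. For $\alpha\ge1$ the numerator is compensated.

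The sign condition gives $|W|\ge1$, so small values of $R$ arise only through cancellation. Nevertheless, if both tails are present, the distribution function near zero identifies $\alpha$ and the law of $W$ among same-sign models (Theorem 1). Theorem 2 describes the one-tailed case. Theorem 3 finds all coincidences between entire limit laws.

Section 2 sets out the assumptions and three lemmas, Section 3 states the theorems, and Section 4 gives examples. The proofs are collected in the Appendix.

## 2 Stationary regularly varying sequences

### 2.1 Regular variation

Let $(X_n)_{n\in\mathbb Z}$ be real-valued, stationary and jointly regularly varying with index $\alpha\in(0,2)$. Equivalently, given $|X_0|>x$, the finite-dimensional laws of $(X_i/x)$ converge as $x\to\infty$ to those of a tail process $(Y_i)$ with $\mathbb P(|Y_0|>y)=y^{-\alpha}$ for $y\ge1$ (see Basrak and Segers (2009)). Put $p=\mathbb P(Y_0>0)$, and choose $a_n$ with $n\mathbb P(|X_0|>a_n)\to1$.

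### 2.2 Clusters and dependence conditions

**Condition 1.** There are integers $r_n\to\infty$ with $r_n=o(n)$ such that
$$\mathbb E e^{-\sum_{i=1}^n\phi(i/n,X_i/a_n)}-\prod_{k=1}^{\lfloor n/r_n\rfloor}\mathbb E e^{-\sum_{i=1}^{r_n}\phi(kr_n/n,X_i/a_n)}\to0\tag{2.1}$$
for each continuous $\phi\ge0$ with compact support in $[0,1]\times([-\infty,\infty]\setminus\{0\})$, and
$$\lim_{M\to\infty}\limsup_{n\to\infty}\mathbb P\Big(\max_{M\le|i|\le r_n}|X_i|>ua_n\,\Big|\,|X_0|>ua_n\Big)=0,\qquad u>0.\tag{2.2}$$

Strong mixing implies (2.1) for a suitable $r_n$ (see Krizmanić (2016)). Under Condition 1 the extremal index $\theta=\mathbb P(\sup_{i<0}|Y_i|\le1)$ is positive. The cluster $\eta$ has the law of $Y/\|Y\|_\infty$ given $\sup_{i<0}|Y_i|\le1$, and
$$\theta\,\mathbb E\sum_j(\eta_j^+)^\alpha=p,\qquad\theta\,\mathbb E\sum_j(\eta_j^-)^\alpha=1-p\tag{2.3}$$
(see Basrak et al. (2018) and Kulik and Soulier (2020)). As in Matsui et al. (2026), define the *cluster ratio* $W$ by
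$$\mathbb P(W\in\cdot)=\frac{\mathbb E\big[\|\eta\|_2^\alpha;\ \sum_j\eta_j/\|\eta\|_2\in\cdot\,\big]}{\mathbb E\|\eta\|_2^\alpha},$$
and put $b_n=(\theta\,\mathbb E\|\eta\|_2^\alpha)^{1/\alpha}a_n$. The next condition ensures that these are well defined and that $\mathbb E|W|^\alpha<\infty$.

**Condition 2.** We have $\mathbb E\|\eta\|_1^\alpha<\infty$. If $\alpha=1$, then also $\mathbb E|W|\log^+|W|<\infty$ and $\mathbb EW=0$. Moreover, $(S_n/b_n,V_n^2/b_n^2)\xrightarrow{d}L(1)$, where $L=(L_1,L_2)$ is the Lévy process with $\mathbb Ee^{i\xi L_1(t)-\lambda L_2(t)}=e^{-t\psi(\xi,\lambda)}$ and
$$\psi(\xi,\lambda)=-i\delta\xi+\int_0^\infty\mathbb E\big[1-e^{i\xi xW-\lambda x^2}+i\xi xW\chi(x)\big]\alpha x^{-\alpha-1}dx.\tag{2.4}$$
Here $\chi$ equals $0$, $\mathbf 1_{(0,1]}$ or $1$ according as $\alpha<1$, $\alpha=1$ or $\alpha>1$. The real constant $\delta$ is zero unless $\alpha=1$.

**Condition 3.** Almost surely, all nonzero values of $(Y_i)$ have the same sign.

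We call a sequence *admissible* if it satisfies Conditions 1 and 2. Its *parameters* are $\alpha$, the law of $W$, and $\delta$. By uniqueness of the Lévy–Khintchine representation, knowing them is equivalent to knowing the law of $L$. We write
$$S=L_1(1),\qquad V=\sqrt{L_2(1)},\qquad R=S/V,\qquad F(x)=\mathbb P(R\le x),$$
so that $S_n/V_n\xrightarrow{d}R$. Under Condition 3 we have $|W|\ge1$, and by (2.3), $W$ takes both signs exactly when $0<p<1$.

**Remark 1.** The convergence in Condition 2 is the conclusion of the known limit theorems. For $\alpha<1$ it follows from Conditions 1 and 3 (Katsouris (2024), Theorem 1). For $\alpha\ge1$ it holds under the mixing, moment and small-jump assumptions of Krizmanić (2024, Theorem 3.4), if $X_0$ is symmetric ($\alpha=1$) or has mean zero ($\alpha>1$). In these cases $S_{\lfloor n\cdot\rfloor}/V_n\to L_1(\cdot)/V$ in the $M_1$ topology. Matsui et al. (2023) give sufficient conditions without a sign restriction. We do not use the assertions in Katsouris (2024) that $L_1$ and $L_2$ are independent and that their ratio is stable. Under Condition 3 the two processes jump together.

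### 2.3 Transforms and realizable parameters

From (2.4),
$$\psi(s\xi,s^2\lambda)=s^\alpha\psi(\xi,\lambda)\quad(s>0),\qquad\psi(0,1)=\Gamma(1-\alpha/2).\tag{2.5}$$
Thus $\alpha$ and $g(u):=\psi(u,1)/\psi(0,1)$ determine the parameters. Note that $\operatorname{Re}g\ge1$ on $\mathbb R$.

Let $\mathbb H$ be the closed upper half-plane. Call a function *regular* if it is continuous on $\mathbb H$ and analytic in its interior. Using principal branches, define the regular functions
$$\ell(z)=\int_0^\infty e^{-x^2}(1-e^{izx})\frac{dx}x,\qquad\kappa(z)=\begin{cases}\Gamma(1-\alpha)(-iz)^\alpha,&\alpha\ne1,\\ iz\log(-iz),&\alpha=1.\end{cases}$$
Throughout, $G\sim\mathcal N(0,2)$ is independent of $W$.

**Lemma 1.** For an admissible sequence, $\mathbb E\log^+|R|<\infty$, and for real $u$,
$$\alpha^{-1}\log g(u)=\mathbb E\,\ell(uR),\qquad\psi(u,1)=\mathbb E\,\kappa(uW+G)-i\delta u.\tag{2.6}$$

The first identity is an analogue of the Markov–Krein identity for normalized stable means (see James et al. (2008) and Pitman (2018)). Integrating out the scale in this way goes back to Logan et al. (1973).

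Put $q_\pm=\mathbb P(\pm W>0)$. Let $m=\pi\,\mathbb EW^-/\psi(0,1)$ if $\alpha=1$, and $m=0$ otherwise. For $z\in\mathbb H$ define
$$g_+(z)=\frac{\mathbb E[\kappa(z|W|+G);W>0]-i\delta z}{\psi(0,1)},\qquad g_-(z)=\frac{\mathbb E[\kappa(z|W|+G);W<0]}{\psi(0,1)},$$
$$f(z)=g_+(z)+e^{i\pi\alpha}g_-(z)+mz.$$
The next lemma shows that the sign condition makes $g$ exponentially close to the regular function $f$.

**Lemma 2.** For an admissible sequence satisfying Condition 3, the following hold.

(a) The functions $g_\pm$ are regular and real on the imaginary axis, with $g_\pm(0)=q_\pm$. On $\mathbb R$ we have $g=g_++\overline{g_-}$.

(b) As $u\to+\infty$, $g(u)=f(u)+O(ue^{-u^2/4})$. If $\alpha\ne1$, then also $\overline{g_\pm(u)}=e^{i\pi\alpha}g_\pm(u)+O(ue^{-u^2/4})$.

(c) As $z\to\infty$ in $\mathbb H$, $f(z)/z^\alpha\to C$ with $\operatorname{Re}C>0$. If $\alpha\ne1$, then $g_\pm(z)/\kappa(z)\to\mathbb E(W^\pm)^\alpha/\psi(0,1)$.

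(d) On $v>0$, the function $g_+(iv)+g_-(iv)$ is positive if $\alpha<1$. If $\alpha>1$, it has strictly negative derivative and tends to $-\infty$.

**Lemma 3.** Let $\alpha\in(0,2)$, $W$ and $\delta$ be given, with $\mathbb E|W|^\alpha<\infty$ and with the restrictions on $W$ and $\delta$ in Condition 2. They are the parameters of an admissible sequence if and only if $\mathbb E|W|^{2-\alpha}<\infty$. The sequence can then be chosen $\beta$-mixing. It can in addition be chosen to satisfy Condition 3 if and only if $|W|\ge1$ almost surely.

*Proof.* Lemmas 1–3 are proved in Appendix A.

## 3 Identification from the Limit of Self-Normalized Partial Sums

A tilde marks quantities belonging to a second sequence $(\tilde X_n)$.

### 3.1 Local identification with $0<p<1$

**Theorem 1.** Let $(X_n)$ and $(\tilde X_n)$ be admissible, with indices $\alpha,\tilde\alpha\in(0,2)$, and let both satisfy Condition 3. Suppose that $0<p<1$ and that, for some $\varepsilon>0$,
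$$F(x)=\tilde F(x)\qquad\text{for all }|x|<\varepsilon.$$
Then $\alpha=\tilde\alpha$, $W\overset d=\tilde W$ and $\delta=\tilde\delta$. Consequently $F=\tilde F$ on $\mathbb R$, and the processes $L_1(\cdot)/\sqrt{L_2(1)}$ and $\tilde L_1(\cdot)/\sqrt{\tilde L_2(1)}$ have the same law.

**Remark 2.** The value $F(0)$ is a necessary part of the data. For an admissible i.i.d. sequence with $\alpha\ne1$, Lemma 4 in Appendix B shows that the limit laws for $(X_n)$ and $(-X_n)$ have the same restriction to $(-1,1)$.

### 3.2 The one-tailed case

By symmetry we take $p=1$. Under Conditions 2 and 3 this excludes $\alpha=1$. Let $\Phi$ be the standard normal distribution function.

**Theorem 2.** Let $(X_n)$ be admissible and satisfy Condition 3, with $p=1$. If $\alpha<1$, then $F=0$ on $(-\infty,1)$. If $\alpha>1$, then
$$F(x)=\frac2\alpha\,\Phi\Big(\frac{v_0x}{\sqrt2}\Big),\qquad x<1,\tag{3.1}$$
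where $v_0$ is the unique positive root of $\int_0^\infty\mathbb E[1-e^{-vxW-x^2}-vxW]\,x^{-\alpha-1}dx=0$.

**Remark 3.** Replacing $W$ by $cW$ divides $v_0$ by $c$. Hence any two bounded ratios $W,\tilde W\ge1$ give the same $F$ on $(-\infty,1)$ after one of them is multiplied by a suitable $c\ge1$. By Lemma 3, Theorem 1 therefore fails for $p=1$ at every $\alpha\ne1$. For $W=1$ the density was computed by Logan et al. (1973). The point of (3.1) is that clustering changes only $v_0$.

### 3.3 Sequences with the same limit law

**Theorem 3.** Let $(X_n)$ be admissible with index $\alpha$. For $0<\gamma<\alpha$ define $W_\gamma$ by
$$\mathbb P(W_\gamma\in\cdot)=\mathbb E[V^\gamma;R\in\cdot\,]/\mathbb EV^\gamma.$$

(a) An admissible sequence with index $\alpha$ and limit law $F$ has the same parameters as $(X_n)$.

(b) An admissible sequence with index $\gamma$ and limit law $F$ exists if and only if $\mathbb E|W_\gamma|^{2-\gamma}<\infty$. This holds whenever $\gamma\ge1$ or $\mathbb EW^2<\infty$. Such a sequence necessarily has cluster ratio $W_\gamma$, and it can be chosen $\beta$-mixing.

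(c) Suppose that $(X_n)$ satisfies Condition 3. If $\alpha<1$ and $p\in\{0,1\}$, the sequence in (b), when it exists, can be chosen to satisfy Condition 3. In all other cases, every admissible sequence that satisfies Condition 3 and has limit law $F$ has the same parameters as $(X_n)$.

*Proof.* Theorems 1–3 are proved in Appendix B.

Part (b) uses stable subordination, which is also behind the known composition identities for Poisson–Dirichlet means (see James (2010) and Pitman (2018)).

## 4 Main Applications

**Example 1 (Detecting clusters).** Let an admissible sequence satisfy Condition 3. Suppose that its $F$ agrees near zero with that of an admissible i.i.d. sequence with both tails present. By Theorem 1 the indices agree and $|W|=1$. A same-sign cluster with $\|\eta\|_1=\|\eta\|_2$ has just one nonzero entry, so $\theta=1$ by (2.3). Thus same-sign clustering is visible in every neighbourhood of zero, and a change of tail index cannot conceal it.

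**Example 2 (Linear process).** Let $X_i=\sum_{j=0}^kc_jZ_{i-j}$, with positive coefficients and admissible i.i.d. noise, $\alpha\ne1$ and $0<p<1$. Then $W=\pm\|c\|_1/\|c\|_2$, with probabilities $p$ and $1-p$. So $F$ near zero determines exactly $\alpha$, $p$ and $\|c\|_1/\|c\|_2$. The coefficients $(1,1)$ and $(4,1,1)$ give the same limit, which shows that the full cluster law cannot be recovered.

**Example 3 (Positive observations).** Take a positive i.i.d. sequence with index $\alpha<1$. For each $\gamma<\alpha$, Theorem 3 gives a $\beta$-mixing sequence with index $\gamma$, positive clusters and exactly the same limit of $S_n/V_n$.

**Example 4 (Normal limits).** Take $W\sim\mathcal N(0,1)$ and $\delta=0$. Then $\psi(\xi,\lambda)=\psi(0,\lambda+\xi^2/2)$, so $S$ is conditionally $\mathcal N(0,V^2)$ given $V$. This is the familiar normal mixture representation of symmetric stable laws. By Lemma 3, for every $\alpha\in(0,2)$ some $\beta$-mixing sequence with index $\alpha$ has $S_n/V_n\xrightarrow{d}\mathcal N(0,1)$. By Theorem 3(c), no admissible sequence satisfying Condition 3 has this limit.

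## 5 Conclusion

For admissible sequences with same-sign clusters and both tails present, the centre of the limit law of $S_n/V_n$ determines its critical values, the tail index and the limit process. This is a uniqueness statement, and we give no stability estimate for the reconstruction. We have also not treated centerings that add a drift to $L_1$ when $\alpha\ne1$, since they destroy the homogeneity (2.5).

## Appendix A. Proofs of Main Results in Section 2

### A.1 Proof of Lemma 1

The variable $S$ is stable, possibly degenerate. By (2.5), $V$ has all negative moments. Hence $\mathbb E\log^+|R|<\infty$. Since $|1-e^{izx}|\le\min(2,|z|x)$ on $\mathbb H$, the integral defining $\ell(z)$ converges absolutely, with bound $O(\log(2+|z|))$. Fubini's theorem, the substitution $x=sV$ and Frullani's integral give
$$\mathbb E\ell(uR)=\int_0^\infty\mathbb E\big[e^{-s^2V^2}(1-e^{iusS})\big]\frac{ds}s=\int_0^\infty\big(e^{-s^\alpha\psi(0,1)}-e^{-s^\alpha\psi(u,1)}\big)\frac{ds}s=\frac{\log g(u)}\alpha.$$

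For the second identity, use the standard formula
$$\int_0^\infty\big(1-e^{iyx}+iyx\chi(x)\big)\alpha x^{-\alpha-1}dx=\kappa(y)+ic_\alpha y,\qquad y\in\mathbb H,\tag{A.1}$$
where $c_\alpha$ is real and vanishes unless $\alpha=1$. Put $y=uW+G$ and take expectations, using $\mathbb Ee^{iGx}=e^{-x^2}$, and $\mathbb Ey=0$ when $\alpha=1$. The moment assumptions on $W$ justify Fubini's theorem. ∎

### A.2 Proof of Lemma 2

(a) Regularity follows from dominated convergence and Morera's theorem. The other claims follow from (2.6), the symmetry of $G$ and $\kappa(-\bar z)=\overline{\kappa(z)}$.

(b) The function $\overline{\kappa(y)}-e^{i\pi\alpha}\kappa(y)-\pi y\mathbf 1_{\{\alpha=1\}}$ vanishes for $y\ge0$ and is a constant multiple of $|y|^\alpha$ for $y<0$. Put $y=u|W|+G$. Since $|W|\ge1$, the event $y<0$ implies $G<-u$ and $|y|\le|G|$. Both errors are therefore at most a constant times $\mathbb E[|G|^\alpha;G<-u]=O(ue^{-u^2/4})$.

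(c) Write $z=re^{i\vartheta}$. By dominated convergence,
$$\mathbb E\sup_{0\le\vartheta\le\pi}\big|\kappa(e^{i\vartheta}|W|+G/r)-\kappa(e^{i\vartheta}|W|)\big|\to0\qquad(r\to\infty).$$
For $\alpha\ne1$, homogeneity of $\kappa$ gives the stated limits, with
$$\psi(0,1)\operatorname{Re}C=\Gamma(1-\alpha)\cos(\pi\alpha/2)\,\mathbb E|W|^\alpha>0.$$
For $\alpha=1$, use $\kappa(ry)=r\kappa(y)+iry\log r$. The terms containing $\log r$ cancel in $g_+-g_-$ because $\mathbb EW=0$. This leaves $C=m+i(\mathbb E[W\log|W|]-\delta)/\psi(0,1)$, and $m>0$.

(d) By (A.1),
$$\psi(0,1)(g_++g_-)(iv)=\int_0^\infty\mathbb E\big[1-e^{-vx|W|-x^2}-vx|W|\chi(x)\big]\alpha x^{-\alpha-1}dx.$$
The integrand is positive if $\alpha<1$, and has negative derivative in $v$ if $\alpha>1$. The limit $-\infty$ follows from (c). ∎

### A.3 Proof of Lemma 3

**Step 1 (Necessity).** For $\alpha\ge1$ we have $2-\alpha\le\alpha$, so the moment is finite. For $\alpha<1$, Hölder's inequality gives $\|x\|_1^{2-\alpha}\le\sum_j|x_j|^\alpha$ whenever $\|x\|_2=1$. Hence
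$$\mathbb E|W|^{2-\alpha}\le\mathbb E\sum_j|\eta_j|^\alpha\big/\mathbb E\|\eta\|_2^\alpha,$$
which is finite by (2.3). We have already noted that Condition 3 implies $|W|\ge1$.

**Step 2 (Construction).** Let $N=\lfloor W^2\rfloor+2$. For $W\ge0$ put
$$\zeta_1=\frac{W+\sqrt{(N-1)(N-W^2)}}N,\qquad\zeta_2=\dots=\zeta_N=\frac{W-\sqrt{(N-W^2)/(N-1)}}N.$$
For $W<0$, take the negative of the vector for $|W|$. Set $\zeta_j=0$ for all other $j$. Then $\|\zeta\|_2=1$ and $\sum_j\zeta_j=W$, and the nonzero entries share their sign if $|W|\ge1$. Moreover,
$$K:=\mathbb E\sum_j|\zeta_j|^\alpha\le\mathbb EN^{1-\alpha/2}<\infty,\qquad\mathbb E\|\zeta\|_1^\alpha\le\mathbb EN^{\alpha/2}<\infty.$$

Let $Z$ be independent of $W$, with $\mathbb P(Z>x)=x^{-\alpha}$ for $x\ge1$. Define a block to be $(Z\zeta_1,\dots,Z\zeta_N)$ if $Z^\alpha>N$. Otherwise it consists of a single constant $d$, chosen below. Its length $\tau$ satisfies $\mathbb E\tau\le2$ and $\mathbb P(\tau=1)\ge1/2$.

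Let $(X_n)$ be the stationary concatenation of i.i.d. blocks. The current block and the position within it form an aperiodic positive Harris recurrent chain. Hence $(X_n)$ is $\beta$-mixing, and (2.1) holds.

**Step 3 (Clusters).** For $x>|d|$,
$$\mathbb P(|X_0|>x)=\frac1{\mathbb E\tau}\,\mathbb E\sum_j\min\big(|\zeta_j|^\alpha x^{-\alpha},1/N\big).$$
By monotone convergence this is asymptotic to $Kx^{-\alpha}/\mathbb E\tau$. Let $J$ be the position of time $0$ in its block. By the same argument, given $|X_0|>x$, the triple $(Z/x,W,J)$ converges in total variation to the law
$$K^{-1}\mathbf 1\{s|\zeta_j(w)|>1\}\,\alpha s^{-\alpha-1}ds\,\mathbb P(W\in dw),\qquad j\ge1.$$
The other blocks are independent of this triple. Hence the sequence is jointly regularly varying, with $Y_i=s\zeta_{J+i}$. For large $n$ the probability in (2.2) is at most
$$\mathbb P(N>M\mid|X_0|>ua_n)+2r_n(ua_n)^{-\alpha},$$
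so (2.2) holds for every $r_n=o(n)$.

Conditioning on $\sup_{i<0}|Y_i|\le1$ selects exactly one $j$ whenever $s\|\zeta\|_\infty>1$. Thus $\theta=\mathbb E\|\zeta\|_\infty^\alpha/K$, and up to a shift, $\eta$ has the law of $\zeta/\|\zeta\|_\infty$ weighted by $\|\zeta\|_\infty^\alpha$. It follows that $\mathbb E\|\eta\|_1^\alpha<\infty$, that the cluster ratio is $W$, and that $b_n^\alpha\sim n/\mathbb E\tau$.

**Step 4 (Convergence).** Let $A$ and $B$ be the sum and the sum of squares of one block. As $k\to\infty$,
$$k\Big(1-\mathbb Ee^{i\xi k^{-1/\alpha}A-\lambda k^{-2/\alpha}B}\Big)=\mathbb E\int_{(N/k)^{1/\alpha}}^\infty\big[1-e^{i\xi xW-\lambda x^2}+i\xi xW\chi(x)\big]\alpha x^{-\alpha-1}dx-i\xi\delta_k+o(1),$$
where $\delta_k$ and $d$ are as follows.

- If $\alpha<1$, take $d=0$. Then $\delta_k=0$.
- If $\alpha>1$, then $\delta_k=k^{1-1/\alpha}\mathbb EA$. Choose $d$ so that $\mathbb EA=0$.
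- If $\alpha=1$, then $\delta_k=d\,\mathbb P(\tau=1)+\mathbb E[W\log^+(k/N)]$. Since $\mathbb EW=0$, this tends to $d\,\mathbb P(\tau=1)-\mathbb E[W\log N]$. Choose $d$ so that the limit is $\delta$.

In each case the right side tends to $\psi(\xi,\lambda)$, so the normalized sums over $k$ blocks converge to $L(1)$. For i.i.d. summands this implies $J_1$ convergence of the partial sum processes to $L$ (Skorokhod (1957)).

The number of complete blocks in $\{1,\dots,n\}$ is almost surely asymptotic to $n/\mathbb E\tau$, and $L$ is almost surely continuous at $1$. By stationarity, the contributions of the two incomplete blocks are bounded in probability. Condition 2 follows. ∎

## Appendix B. Proofs of Main Results in Section 3

For real $y$ we have $\ell(-y)=\overline{\ell(y)}$ and $\operatorname{Im}\ell(y)=-\frac\pi2\operatorname{erf}(y/2)$. We use two uniqueness facts.

**(U1)** If $\nu$ is a finite signed measure on $(0,\infty)$ and $\int\operatorname{erf}(ur/2)\,\nu(dr)=0$ for all large $u$, then $\nu=0$. Indeed, differentiation gives $\int re^{-u^2r^2/4}\nu(dr)=0$, and uniqueness of Laplace transforms applies.

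**(U2)** A bounded regular function that is $O(e^{-ct})$ as $t\to+\infty$, for some $c>0$, vanishes identically. This holds because every nonzero bounded regular function $k$ satisfies $\int_{\mathbb R}(1+t^2)^{-1}\log|k(t)|\,dt>-\infty$ (Koosis (1988), Chapter III).

### B.1 Proof of Theorem 1

Let $\mu$ be the law of $\tilde R$ minus the law of $R$. By hypothesis, $\mu$ vanishes on $(-\varepsilon,\varepsilon)$ and has total mass zero on each half-line. Put
$$h_\pm(z)=\int_{\pm r>0}\ell(z|r|)\,\mu(dr),\qquad h=h_++h_-.$$
These functions are regular and $O(\log(2+|z|))$. They are real on the imaginary axis and vanish at $0$. The two properties of $\mu$ give, as $u\to+\infty$,
$$\operatorname{Im}h_\pm(u)=\frac\pi2\int_{\pm r\ge\varepsilon}\operatorname{erfc}(u|r|/2)\,\mu(dr)=O(e^{-\varepsilon^2u^2/4}).\tag{B.1}$$
By Lemma 1,
$$\tilde\alpha^{-1}\log\tilde g-\alpha^{-1}\log g=h_++\overline{h_-}\qquad\text{on }\mathbb R.\tag{B.2}$$

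**Step 1 (An exact identity in the half-plane).** By Lemma 2(c), for $|z|\ge r_0$ with $r_0$ large we may define $\log f(z)=\alpha\log z+\log(f(z)/z^\alpha)$, and likewise $\log\tilde f$. Let
$$Q=\tilde\alpha^{-1}\log\tilde f-\alpha^{-1}\log f-h.$$
Lemma 2(b), (B.1) and (B.2) show that $Q(u)=O(e^{-cu^2})$ as $u\to+\infty$, for some $c>0$. Also $Q$ grows at most logarithmically. Hence (U2) applies to
$$t\mapsto Q(r_0+\sqrt t)/(r_0+\sqrt t).$$
So $Q$ vanishes on a quadrant. By the identity theorem,
$$Q(z)=0\qquad\text{for }z\in\mathbb H,\ |z|>r_0.\tag{B.3}$$

**Step 2 (The indices agree).** For $v\ge0$ set
$$\omega(v)=e^{-i\pi\alpha/2}f(iv)=e^{-i\pi\alpha/2}g_+(iv)+e^{i\pi\alpha/2}g_-(iv)+mv.$$
Then $\omega(v)\sim Cv^\alpha$ as $v\to\infty$, and
$$\omega(0)=q_+e^{-i\pi\alpha/2}+q_-e^{i\pi\alpha/2},\qquad\operatorname{Re}\omega(0)=\cos(\pi\alpha/2).\tag{B.4}$$
By Lemma 2, $\operatorname{Re}\omega>0$ on $(0,\infty)$ if $\alpha\le1$, while $\operatorname{Re}\omega$ has strictly positive derivative there if $\alpha>1$. In particular, any positive zero of $\omega$ is simple. The same statements hold for $\tilde\omega$.

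For large $v$, with principal logarithms, (B.3) reads
$$\tilde\alpha^{-1}\log\tilde\omega(v)-\alpha^{-1}\log\omega(v)=h(iv).\tag{B.5}$$
Differentiating gives
$$\frac{\tilde\omega'}{\tilde\alpha\tilde\omega}-\frac{\omega'}{\alpha\omega}=\frac d{dv}h(iv),$$
and this extends to an identity between meromorphic functions on $\operatorname{Re}v>0$. The right side has no poles. So if either $\omega$ or $\tilde\omega$ has a positive zero, both vanish there, and comparing residues gives $\alpha=\tilde\alpha$.

Suppose now that neither has a positive zero. Continue the logarithms from infinity along $(0,\infty)$. By analyticity, (B.5) holds for all $v>0$. Letting $v\downarrow0$ gives $|\omega(0)|^{1/\alpha}=|\tilde\omega(0)|^{1/\tilde\alpha}$. If this number is zero, (B.4) gives $\alpha=\tilde\alpha=1$.

Otherwise $\alpha^{-1}\log\omega(v)$ and $\tilde\alpha^{-1}\log\tilde\omega(v)$ have a common limit $-\sigma+i\varphi$ as $v\downarrow0$. Since $q_+q_->0$, we have $|\omega(0)|<1$ and so $\sigma>0$. This in turn forces $\tilde q_+\tilde q_->0$. Thus, for each sequence, the point in (B.4) lies on the open chord between the two points of the unit circle appearing there. We locate $\varphi$ in three cases.

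- If $\alpha<1$, the curve $\omega$ stays in the right half-plane. Hence $\alpha\varphi$ is the principal argument of $\omega(0)$, and $|\varphi|<\pi/2$.
- If $\alpha=1$, the curve reaches a nonzero imaginary point from the right half-plane. Hence $|\varphi|=\pi/2$.
- If $\alpha>1$, the curve crosses the imaginary axis exactly once, so $\pi/2<\alpha|\varphi|<3\pi/2$. Since $\omega(0)$ lies on the open chord, $\alpha|\varphi|>\pi\alpha/2$. Hence $|\varphi|>\pi/2$.

The same alternatives apply to $\tilde\alpha$. So the indices are both below $1$, both equal to $1$, or both above $1$. In the first and last cases, (B.4) gives $e^{-s\sigma}\cos(s\varphi)=\cos(\pi s/2)$ for $s=\alpha$ and $s=\tilde\alpha$. Both indices therefore solve
$$\Lambda(s)=\sigma s,\qquad\text{where }\Lambda(s)=\log\frac{\cos(s\varphi)}{\cos(\pi s/2)}.$$

In the first case $\Lambda(0)=0$, and on $[0,1)$,
$$\Lambda''(s)=\tfrac{\pi^2}4\sec^2(\pi s/2)-\varphi^2\sec^2(s\varphi)>0.$$
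So $\Lambda(s)/s$ is strictly increasing, and $\alpha=\tilde\alpha$.

In the last case, $\pi/2<\pi s/2<s|\varphi|<3\pi/2$ for all $s$ between $\alpha$ and $\tilde\alpha$. The function $x\tan x$ is strictly increasing on $(\pi/2,3\pi/2)$, so
$$s\Lambda'(s)=\tfrac{\pi s}2\tan\tfrac{\pi s}2-s|\varphi|\tan(s|\varphi|)<0.$$
Thus $\Lambda(s)-\sigma s$ is strictly decreasing, and again $\alpha=\tilde\alpha$.

**Step 3 (The remaining parameters agree).** Put $H_\pm=e^{\alpha h_\pm}$. By (B.3), the identity theorem and (B.2),
$$\tilde f=fH_+H_-\ \text{ on }\mathbb H,\qquad\tilde g=gH_+\overline{H_-}\ \text{ on }\mathbb R.\tag{B.6}$$
It suffices to show that $\tilde g=g$.

*Case 1: $\alpha\ne1$.* On the imaginary axis $g_\pm$, $\tilde g_\pm$ and $H_\pm$ are real. The numbers $1$ and $e^{i\pi\alpha}$ are linearly independent over $\mathbb R$. Hence the first identity in (B.6) gives $\tilde g_\pm=g_\pm H_+H_-$ on that axis, and therefore on $\mathbb H$. Substituting into the second identity gives, on $\mathbb R$,
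$$g_+H_+H_-+\overline{g_-H_+H_-}=(g_++\overline{g_-})H_+\overline{H_-}.$$
Rearranging and multiplying by $g_-H_-$ yields
$$g_+g_-H_+H_-\,\operatorname{Im}H_-=|g_-H_-|^2\operatorname{Im}H_+.\tag{B.7}$$

By Lemma 2(c) and $q_+q_->0$, we have $g_+(u)g_-(u)\sim c\,u^{2\alpha}e^{-i\pi\alpha}$ with $c>0$. By (B.1), the arguments of $H_\pm(u)$ tend to zero. So $g_+g_-H_+H_-$ is not real for large $u$, whereas the right side of (B.7) is real.

It follows that $\operatorname{Im}H_-(u)=0$, and then $\operatorname{Im}H_+(u)=0$, for large $u$. Together with (B.1), this gives $\operatorname{Im}h_\pm(u)=0$ for large $u$. By (U1), $\mu=0$, and so $\tilde g=g$.

*Case 2: $\alpha=1$.* Here $\operatorname{Im}f(iv)=mv$ with $m>0$. By (B.6), $H_+H_-$ equals the constant $\tilde m/m$ on the imaginary axis. Its value at $0$ is $1$, so $H_+H_-\equiv1$. Thus $\tilde f=f$, and $|\tilde g|=|g|$ on $\mathbb R$.

On $\mathbb R$ we also have $\operatorname{Im}g=\operatorname{Im}(g_+-g_-)=\operatorname{Im}f$, and likewise for $\tilde g$. So $g$ and $\tilde g$ have equal moduli, equal imaginary parts and positive real parts. Hence $\tilde g=g$. ∎

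### B.2 Proof of Theorem 2

**Lemma 4.** Let an admissible sequence satisfy Condition 3, with $\alpha\ne1$ and $|W|$ independent of the sign of $W$. Then
$$D(x):=\mathbb P(0<R\le x)-\mathbb P(-x\le R<0)=0,\qquad0<x<1.$$

*Proof.* Here $g_\pm=q_\pm(g_++g_-)$, so $f$ is a nonzero constant multiple of $g_++g_-$. By Lemma 2(b) and $|g|\ge1$, the ratio $\overline{g(u)}/g(u)$ converges at rate $O(ue^{-u^2/4})$. So does $\arg g(u)$. By Lemma 1,
$$\frac{\arg g(u)}\alpha=-\frac\pi2\,\mathbb E\operatorname{sgn}R+\frac{\sqrt\pi\,u}2\int_0^\infty e^{-u^2x^2/4}D(x)\,dx,$$
and the last term tends to zero because $D(0+)=0$. The integral is therefore $O(e^{-u^2/4})$.

It follows that the entire function $s\mapsto\int_0^1e^{s(1-x^2)}D(x)\,dx$ is bounded on the positive real axis. It is of exponential type and bounded on $\operatorname{Re}s\le0$. By the Phragmén–Lindelöf principle in the two remaining quadrants it is bounded, hence constant. Letting $s\to-\infty$ shows that the constant is zero. Uniqueness of Laplace transforms and right-continuity of $D$ finish the proof. ∎

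We turn to Theorem 2. If $\alpha<1$, then (1.1) and $W\ge1$ give $R\ge1$.

Let $\alpha>1$. Then $g$ extends to the regular function $g_+=f$, which by Lemma 2(d) has exactly one zero $iv_0$ on the positive imaginary axis. Consider the boundary of a large half-disc. Along the diameter $\arg g$ changes by less than $\pi$, because $\operatorname{Re}g\ge1$. Along the arc it changes by $\pi\alpha+o(1)<2\pi$. By the argument principle, $iv_0$ is the only zero in $\mathbb H$, and it is simple. Hence $\log[g(z)/(1+iz/v_0)]$ has a regular branch that vanishes at $0$ and grows at most logarithmically.

For real $y$ we have $\mathbb E\ell(y|G|)=\log(1-iy)$. Indeed, the real part is $\frac12\log(1+y^2)$ by Frullani's integral, and the imaginary part is $-\frac\pi2\mathbb E\operatorname{erf}(y|G|/2)=-\arctan y$.

Let $\nu$ be the law of $R$ minus $1/\alpha$ times the law of $-|G|/v_0$. By Lemma 1, for real $u$,
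$$\int_{r<0}\ell(ur)\,\nu(dr)=\frac1\alpha\log\frac{g(u)}{1+iu/v_0}-\int_{r>0}\ell(ur)\,\nu(dr).$$
The left side extends analytically to the lower half-plane and the right side to the upper one. Together they define an entire function of at most logarithmic growth that vanishes at $0$. By Liouville's theorem it is zero.

By (U1), $\nu$ vanishes on $(-\infty,0)$, which proves (3.1) for $x<0$. Since $S$ is a nondegenerate stable variable, $\mathbb P(R=0)=0$. Lemma 4 now extends (3.1) to all $x<1$. ∎

### B.3 Proof of Theorem 3

By Lemma 1, two admissible sequences with the same limit law satisfy
$$\tilde g=g^{\tilde\alpha/\alpha}.\tag{B.8}$$
This proves (a).

(b) Let $\rho=\gamma/\alpha$. Take a subordinator $T$, independent of $L$, with Laplace exponent $cs^\rho$, where $c\,\psi(0,1)^\rho=\Gamma(1-\gamma/2)$. The Lévy process $L\circ T$ has exponent $c\psi^\rho$. By (2.5),
$$L(T(1))\overset d=\big(T(1)^{1/\alpha}S,\ T(1)^{2/\alpha}V^2\big),$$
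so its self-normalized ratio has law $F$.

By Sato (1999, Theorem 30.1), $L\circ T$ has no Gaussian part, and its Lévy measure is proportional to
$$\int_0^\infty\mathbb P(L(t)\in\cdot)\,t^{-\rho-1}dt=\alpha\int_0^\infty\mathbb E\big[V^\gamma;(xR,x^2)\in\cdot\,\big]x^{-\gamma-1}dx.$$
Here we substituted $x=t^{1/\alpha}V$. Up to a constant, this is the Lévy measure in (2.4) for $(\gamma,W_\gamma)$. We have $\mathbb EV^\gamma<\infty$, and Hölder's inequality gives
$$\mathbb E|W_\gamma|^s=\mathbb E[|S|^sV^{\gamma-s}]/\mathbb EV^\gamma<\infty,\qquad\gamma\le s<\alpha.$$
If $\gamma=1$, then also $\mathbb EW_\gamma=\mathbb ES/\mathbb EV=0$.

Setting $\xi=0$ shows that the constant of proportionality to the measure in (2.4) is one, and that the second coordinate has no drift. For $\gamma\ne1$, homogeneity rules out an extra linear term in $\xi$. Thus $c\psi^\rho$ has the form (2.4), with index $\gamma$ and ratio $W_\gamma$.

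By (B.8), any admissible sequence with index $\gamma$ and limit law $F$ must have this exponent. Lemma 3 now gives the existence criterion and the $\beta$-mixing version.

The criterion holds for $\gamma\ge1$ because $2-\gamma\le\gamma$. If $\mathbb EW^2<\infty$, then $g$ is twice continuously differentiable. Since $\operatorname{Re}g^\rho$ is even, as $u\to0$,
$$\int_0^\infty e^{-x^2}\,\mathbb E[1-\cos(uxW_\gamma)]\,\gamma x^{-\gamma-1}dx=\Gamma(1-\gamma/2)\big(\operatorname{Re}g(u)^\rho-1\big)=O(u^2).$$
Fatou's lemma gives $\mathbb EW_\gamma^2<\infty$, so the criterion holds in this case too.

(c) The laws of $W_\gamma$ and $R$ have the same null sets. If $\alpha<1$ and $p\in\{0,1\}$, then $|R|\ge1$ by (1.1). Hence $|W_\gamma|\ge1$, and Lemma 3 applies.

In the other cases, $S$ is a nondegenerate stable variable with $\alpha\ge1$ or with jumps of both signs. Its density is therefore continuous and positive at $0$. If $|R|\ge1$ held almost surely, we would have
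$$\mathbb P(|S|<x)\le\mathbb P(V<x)\le x^2\,\mathbb EV^{-2},$$
which is false for small $x$. So $\mathbb P(|R|<1)>0$.

Now suppose that a second admissible sequence satisfying Condition 3 has limit law $F$ and a different index. By (b), whichever sequence has the smaller index has a cluster ratio that charges $(-1,1)$. This contradicts Condition 3. The indices therefore agree, and (a) completes the proof. ∎
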